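# How Much Harder than Continual Counting Can a Totally Unimodular Workload Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best Gaussian matrix mechanism for continual counting over $r$ steps has mean squared error $(1+o(1))\ln^2(r)/\pi^2$ times the variance needed for a single count. We ask how large this constant can become for workloads that share the structure of the counting matrix. That matrix is laminar, hence totally unimodular, and hence has all minors bounded by one. We show that the worst workloads of rank $r$ in these three classes cost asymptotically exactly $1$, $2$ and $4$ times as much as continual counting.

For the first two classes we determine the largest factorization norm up to an explicit additive constant. The third result gives the sharp constant, $2/\pi$, in the Matoušek–Nikolov–Talwar inequality between the $\gamma_2$ norm and the determinant lower bound. Our main tool is a new inequality: for every totally unimodular $A$ and all nonnegative diagonal matrices $X,Y$,
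$$\det(I+XAYA^\top)\le \exp\sqrt{2\operatorname{Tr}(X)\operatorname{Tr}(Y)},$$
and the constant $2$ is optimal.

## 1 Introduction

Continual counting [DNPR10, CSS11] is a basic subroutine in private learning and private statistics. In these applications a constant factor in the error is paid for in privacy budget or in data. Henzinger, Upadhyay and Upadhyay [HUU23] found the leading constant of its mean squared error under the matrix mechanism by matching an explicit factorization with a Schatten-1 lower bound. The leading constant for the largest variance of a query goes back to Mathias [Mat93]. Both normalized factorization norms are now known to equal $\ln(r)/\pi+0.7018\ldots+o(1)$ [HKUU27].

Many other workloads resemble counting. Examples are totals over an administrative hierarchy, counts along the branches of a version history, and occupancy counts with arrivals and departures. All of them are totally unimodular. The available tools have two limitations for such workloads.

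1. Sharp constants are known for highly regular instances, such as prefix sums and complete trees [Hie26]. An arbitrary hierarchy [GKK+23] has no comparable symmetry or explicit spectrum.
2. Matoušek, Nikolov and Talwar [MNT20] bound the factorization norm by $O(\log r)$ whenever all minors are bounded by one (see also [BN26]). With constants, their determinant argument bounds the $k$-th weighted singular value by $e/k$. The resulting bound $e\ln r$ allows about $73$ times the squared error of counting.

We determine the correct constants. No hierarchy is asymptotically harder than a stream, and no totally unimodular workload is asymptotically harder than the set of all intervals.

### 1.1 Problem Statement and Our Contributions

A workload is a matrix $A\in\mathbb R^{n\times m}$. Two inputs are neighbors if they differ in one coordinate by at most one. Let $C_{\varepsilon,\delta}$ be a standard deviation at which Gaussian noise makes a query of sensitivity one $(\varepsilon,\delta)$-differentially private.

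Given $A=LR$, the matrix mechanism [LMH+15] adds $Lz$ to the true answers, where $z\sim N(0,C_{\varepsilon,\delta}^2\|R\|_{1\to2}^2I)$. Define
$$\bar\gamma_F(A)=\min_{A=LR}\frac{\|L\|_F\|R\|_{1\to2}}{\sqrt n}\ \le\ \gamma_2(A)=\min_{A=LR}\|L\|_{2\to\infty}\|R\|_{1\to2}.$$
Here $\|L\|_{2\to\infty}$ is the largest row norm and $\|R\|_{1\to2}$ is the largest column norm. The optimal mean squared error of a matrix mechanism is $C_{\varepsilon,\delta}^2\bar\gamma_F(A)^2$, and the optimal largest variance is $C_{\varepsilon,\delta}^2\gamma_2(A)^2$.

We consider three nested classes, each containing the lower-triangular all-ones matrix $M_{\mathsf{count}}$.

- $A$ is *laminar* if its rows are indicators of sets, any two of which are nested or disjoint.
- $A$ is *totally unimodular* if all its minors lie in $\{0,\pm1\}$.
- $A$ has *bounded minors* if $\operatorname{detlb}(A)\le1$. Here $\operatorname{detlb}(A)=\max_{|S|=|T|\ge1}|\det A_{S,T}|^{1/|S|}$ is the determinant lower bound of [LSV86].

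#### 1.1.1 Main Result

**Theorem 1.** *Every totally unimodular matrix $A$ of rank at most $r$, where $r\ge1$, satisfies*
$$\bar\gamma_F(A)\le\gamma_2(A)\le\frac{\sqrt2}{\pi}(\ln r+3).$$
*The matrix of all intervals of $\{1,\dots,r\}$ is totally unimodular, has rank $r$, and has $\bar\gamma_F\ge\frac{\sqrt2}{\pi}\ln r$.*

For a nonnegative vector $x$, write $|x|$ for its sum and $D_x$ for the corresponding diagonal matrix. By the Cauchy–Binet formula,
$$Z_A(x,y):=\det(I+D_xAD_yA^\top)=\sum_{|S|=|T|}\det(A_{S,T})^2\prod_{i\in S}x_i\prod_{j\in T}y_j. \tag{1}$$
All our upper bounds come from the following lemma.

**Lemma 2.** *For all nonnegative $x,y$, we have $\ln Z_A(x,y)\le c\sqrt{|x||y|}$, where $c=1$ if $A$ is laminar, $c=\sqrt2$ if $A$ is totally unimodular, and $c=2$ if $A$ has bounded minors.*

#### 1.1.2 Other Contributions

**Contribution 1: A stream is asymptotically the hardest hierarchy.**

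**Theorem 3.** *Every laminar matrix of rank at most $r$, where $r\ge1$, has $\gamma_2(A)\le(\ln(2r)+3)/\pi$. The $r\times r$ counting matrix has $\bar\gamma_F\ge\ln(2r)/\pi$.*

Since $\gamma_2$ is invariant under transposition, this covers both subtree sums and root-to-node sums in any tree with $r$ nodes. By [HKUU27], no tree exceeds the path by more than $0.48+o(1)$.

**Contribution 2: The sharp constant for the determinant lower bound.**

**Theorem 4.** *Every real matrix of rank at most $r$, where $r\ge2$, satisfies*
$$\gamma_2(A)\le\frac2\pi\big(\ln(r/2)+3\big)\operatorname{detlb}(A).$$
*For all large $r$, some matrix of rank $r$ has $\operatorname{detlb}(A)=1$ and $\bar\gamma_F(A)\ge\frac2\pi\ln r-O(\ln\ln r)$.*

The counting matrix shows in [MNT20] that the logarithm is necessary, but it attains only half of this constant.

**Contribution 3: Worst-case error of the matrix mechanism.** The three theorems immediately give the following.

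**Corollary 5.** *In each of the three classes, the supremum over workloads of rank at most $r$ of the optimal mean squared error of a matrix mechanism is*
$$(c^2+o(1))\,C_{\varepsilon,\delta}^2\,\frac{\ln^2r}{\pi^2},\qquad c^2=1,\,2,\,4\ \text{ respectively}.$$
*The upper bound holds for the variance of every individual query.*

The lower bounds here concern matrix mechanisms, rather than all private algorithms. The factorizations can be computed to any accuracy by semidefinite programming; we do not give them in closed form.

**Contribution 4: Random minors.**

**Corollary 6.** *Draw $k\ge1$ rows and $k$ columns of a totally unimodular matrix independently, from any fixed distribution on rows and any fixed distribution on columns. The resulting matrix is nonsingular with probability at most $e^2k\,2^{-k}$.*

### 1.2 Our Techniques

The Schatten-1 norm provides the lower bounds in [HUU23]. With weights on rows and columns it equals $\gamma_2$, so it can also provide upper bounds. We express it as an integral of $\ln Z_A$ using Coulson's formula [Cou40], a standard tool in the study of graph energy. This avoids estimating singular values one at a time.

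For matrices that come from graphs, $Z_A$ counts weighted spanning trees, and the star–mesh transformation proves Lemma 2 with $c=\sqrt2$. General totally unimodular matrices are assembled from graphs, their duals and one exceptional matrix [Sey80]. We must carry the inequality through this assembly without loss.

To do so, we show that a graph attached at three vertices can be replaced by a planar one that comes at least as close to violating the inequality, up to an arbitrarily small error. A planar piece can then be absorbed by its neighbor, whether that neighbor is a graph or the dual of one. In the hardest case, we certify the replacement by inserting an Ornstein–Uhlenbeck process into a Gaussian free field.

**Outline of the paper.** Section 2 collects the facts we use, and Section 3 passes from determinants to factorization norms. Section 4 proves the planar replacement. Section 5 proves Lemma 2, and Section 6 deduces the stated bounds.

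## 2 Notations and Preliminaries

### 2.1 Linear Algebra

We write $\|A\|_1$ for the sum of the singular values and $e_k$ for the $k$-th elementary symmetric polynomial. We use
$$\gamma_2(A)=\max_{p,q}\|D_p^{1/2}AD_q^{1/2}\|_1,\qquad \bar\gamma_F(A)\ge\frac{\|A\|_1}{\sqrt{nm}}, \tag{2}$$
where $p,q$ range over probability vectors. The identity is [LSŠ08, Theorem 9], and the inequality is from [LM13, HUU23].

For positive definite $N\times N$ matrices $Q,\Sigma$,
$$\ln\det Q\le\operatorname{Tr}(Q\Sigma)-N-\ln\det\Sigma, \tag{3}$$
with equality when $\Sigma=Q^{-1}$. We also use
$$\ln(1+u)\le u/\sqrt{1+u}\qquad(u\ge0). \tag{4}$$

### 2.2 Electrical Networks

For a connected multigraph with edge conductances, let $T$ be the sum, over spanning trees, of the product of their conductances. It equals the determinant of the Laplacian grounded at any one vertex. Loops play no role.

Suppose the edges at a vertex have conductances $c_i$ with sum $C$. The *star–mesh transformation* deletes that vertex and joins the other ends of each pair of these edges with conductance $c_ic_j/C$. It divides $T$ by $C$.

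The inverse $\Gamma$ of the grounded Laplacian has nonnegative entries, and $\Gamma(p,p)$ is the effective resistance from $p$ to the ground. The *free field* is the centered Gaussian vector with covariance $\Gamma$. Given its values on a set of vertices, it is their harmonic extension plus an independent free field that is also grounded on that set.

Subdividing an edge while preserving its total resistance leaves $\Gamma$ unchanged on the old vertices. It also preserves $T$ times the product of the resistances of the parts of that edge. We may therefore view an edge as an interval whose length is its resistance.

### 2.3 Regular Matroids

We use standard matroid terminology [Oxl11]. For a matroid $M$, a basis $B$, and nonnegative weights $w$, define
$$Z_{M,B}(w)=\sum_{B'\text{ basis}}\ \prod_{e\in B\triangle B'}w_e,\qquad T_M(c)=\sum_{B'\text{ basis}}\ \prod_{e\in B'}c_e.$$
These polynomials have three immediate properties.

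1. Let $A$ be totally unimodular, let $[I\mid A^\top]$ represent $M$, and let $B$ be the identity columns. Then $Z_{M,B}=Z_A(x,y)$, where $y$ gives the weights on $B$ and $x$ gives the others. Every regular matroid with a chosen basis arises in this way.
2. $Z_{M,B}$ is unchanged on passing to the dual matroid and the complementary basis.
3. For positive weights, $Z_{M,B}(w)=T_M(c)\prod_{e\in B}w_e$, where $c_e=1/w_e$ on $B$ and $c_e=w_e$ elsewhere.

Suppose binary matroids $M_1,M_2$ share a three-element circuit, or *triangle*, $\Delta$, and no other element. Represent them by vectors spanning $\mathbb F_2$-spaces $V_1,V_2$ with $V_1\cap V_2=\operatorname{span}\Delta$. Their *sum* $M_1\triangle M_2$ is the matroid of the elements outside $\Delta$. Its cycles are the symmetric differences of cycles of $M_1$ and $M_2$ that agree on $\Delta$. A sum of regular matroids is regular [Bry75].

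A *tree-sum* is the result of performing such sums along all edges of a tree whose nodes are matroids. Adjacent nodes share a triangle, and other pairs of nodes are disjoint.

**Theorem 7** ([Sey80]; see [AF22, Theorem 6]). *Suppose a regular matroid is not a 1-sum or 2-sum of smaller regular matroids. Then it is either $R_{10}$, which has ten elements and rank five, or a tree-sum of graphic and cographic matroids.*

Call such a tree-sum *normal* if the following hold.

- **(N1)** Every shared element has an unshared parallel element in each of its two nodes.
- **(N2)** Every node is either $M(G)$ or $M^*(G)$ for a connected graph $G$. In the second case, each shared triangle consists of the edges at a vertex of degree three.

**Lemma 8.** *Each tree-sum in Theorem 7 is a spanning restriction of a normal tree-sum.*

A normalization of this kind is also used in [AF22]. Appendix A gives a proof of the version above.

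## 3 From Determinants to Factorization Norms

**Lemma 9.** *Let $A$ have entries in $[-1,1]$ and rank at most $r$. Suppose $\ln Z_A(x,y)\le c\sqrt{|x||y|}$ for all nonnegative $x,y$, where $0<c\le\sqrt{2r}$. Then*
$$\gamma_2(A)\le\frac c\pi\Big(\ln\frac{2r}{c^2}+3\Big).$$

*Proof.* Fix probability vectors $p,q$, and let $\sigma_i$ be the singular values of $D_p^{1/2}AD_q^{1/2}$. Put
$$f(s)=\ln Z_A(sp,sq)=\sum_i\ln(1+s^2\sigma_i^2).$$
Integration by parts gives $\int_0^\infty\ln(1+s^2\sigma^2)s^{-2}ds=\pi\sigma$. Hence $\pi\sum_i\sigma_i=\int_0^\infty f(s)s^{-2}ds$.

Let $s_0=2r/c\ge c$. On $[0,c]$ we use $f(s)\le s^2\sum_i\sigma_i^2\le s^2$. On $[c,s_0]$ we use $f(s)\le cs$. For $s\ge s_0$, the rank bound gives $f(s)\le cs_0+2r\ln(s/s_0)$.

The three ranges contribute at most $c$, $c\ln(s_0/c)$ and $2c$. The identity in (2) completes the proof of Lemma 9. ∎

## 4 Planar Replacement of Three-Terminal Networks

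Fix $\kappa>1/\sqrt2$ throughout this section.

A *piece* $P$ is a multigraph with one, two or three distinct *terminals* $u_i$. Its edges are *resistors*, with resistances $y_e$, and *conductors*, with conductances $x_e$. The resistors must form a spanning forest in which every component contains a terminal. The induced partition of the terminals is the *type* of $P$.

A *load* joins a new vertex to the terminals with conductances $g_i>0$. For a fixed load, define
$$Z(P)=T(P+\text{load})\prod_e y_e,\qquad \Phi(P)=\ln Z(P)-\kappa(|x|+|y|).$$
Since $Z(P)$ is a polynomial in the weights, we allow zero weights. They correspond to deleting a conductor or contracting a resistor. We always discard loops, which cannot decrease $\Phi$.

By star–mesh, the load can be replaced by an edge (for two terminals) or a triangle (for three) with positive conductances. Every such edge or triangle arises in this way. The replacement shifts $\Phi$ by a constant independent of $P$, so we use whichever form is convenient.

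Call a piece *flat* if it is connected and can be drawn without crossings in a disc, with its terminals on the boundary.

**Proposition 10.** *For every three-terminal piece $P$, every load and every $\eta>0$, there is a flat piece $P'$ of the same type, with positive weights, such that $\Phi(P')\ge\Phi(P)-\eta$.*

### 4.1 Removing Leaves

**Lemma 11.** *Without decreasing $\Phi$ or changing the type, we can arrange that every leaf of the resistor forest is a terminal.*

*Proof.* Take a nonterminal leaf whose resistor has resistance $y$ and whose conductors have total conductance $d$. Apply star–mesh at this vertex, and declare the new edges to be conductors. This divides $Z$ by $1+yd$. The new conductors have total weight at most
$$\frac{d+yd^2/2}{1+yd}=d-\frac{yd^2}{2(1+yd)}.$$
The term $\kappa(|x|+|y|)$ therefore drops by at least
$$\kappa\Big(y+\frac{yd^2}{2(1+yd)}\Big)\ge\frac{\sqrt2\,\kappa\,yd}{\sqrt{1+yd}}\ge\ln(1+yd),$$
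by the AM–GM inequality and (4). Repeating this step proves Lemma 11. ∎

### 4.2 Forests with One Component

**Lemma 12.** *If the resistors form a tree, then this tree alone, with suitable nonnegative resistances and no conductors, has value at least $\Phi(P)$.*

*Proof.* Ground the center of the load. Let $L_y$ be the Laplacian of the resistors. Let $H$ be the weighted adjacency matrix of the conductors and $d$ their degree vector, so that $|d|=2|x|$.

The grounded Laplacian is $Q-H$, where $Q=L_y+D_d+D_g$. Since $Q^{-1}$ has nonnegative entries, (3) with $\Sigma=Q^{-1}$ gives $\det(Q-H)\le\det Q$. Thus
$$\Phi(P)\le\Psi(y,d):=\ln\widehat Z(y,d)-\kappa|y|-\tfrac\kappa2|d|,\qquad \widehat Z(y,d)=\det Q\prod_e y_e.$$
The polynomial $\widehat Z$ is at least $|g|$ on the nonnegative orthant, so $\Psi$ attains a maximum there. Take a maximizer and contract its zero resistances.

For a remaining edge $e=vv'$, let $a$ and $b'$ be the effective conductances from $v$ and $v'$ to the ground after deleting $e$. Taking Schur complements gives $\widehat Z=K(a+b'+y_eab')$. Here $K$, $b'$ and $a-d_v$ do not depend on $y_e$ or $d_v$. With $b=b'/(1+y_eb')$,
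$$\frac{\partial\ln\widehat Z}{\partial d_v}=\frac1{a+b},\qquad \frac{\partial\ln\widehat Z}{\partial y_e}=\frac{ab}{a+b}. \tag{5}$$
Their product is at most $1/4$. If $d_v>0$, optimality would make it $\kappa^2/2>1/4$. Hence either $d=0$ or no edge remains.

Suppose first that $|g|\ge2/\kappa$. If no edge remains, then $\Psi=\ln(|g|+|d|)-\kappa|d|/2$, which again forces $d=0$. The maximizer is the required tree.

Now suppose $|g|<2/\kappa$. Multiply the load by $\lambda=2/(\kappa|g|)>1$. A maximizer for the new load has $d=0$. It also has $y=0$, because the second derivative in (5) is at most $(a+b)/4\le1/(2\kappa)<\kappa$. Its value is therefore $\ln(\lambda|g|)$.

Every spanning tree uses a load edge, so scaling the load increased $\Phi(P)$ by at least $\ln\lambda$. For the original load we obtain $\Phi(P)\le\ln|g|$, which is the value of the tree with zero resistances. This completes the proof of Lemma 12. ∎

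### 4.3 Forests with Two Components

After Lemma 11, a three-terminal forest with two components is a path from $u_1$ to $u_2$ together with the isolated terminal $u_3$. Ground $u_3$, and use a triangular load with conductances $t_{12},t_{13},t_{23}$.

The path and the load edge $u_1u_2$ form a circle. A conductor is a *spoke* if it ends at the ground, and a *chord* otherwise. A piece without chords is a *ladder*. We allow its path to have length zero.

**Lemma 13.** *In a ladder, let $p_0$ maximize $\Gamma(p,p)$ over all points of the path. There is a point $z\ne p_0$ on the circle such that, with $h=\Gamma(p_0,p_0)-\Gamma(p_0,z)^2/\Gamma(z,z)$,*
$$\Gamma(p,p)+\Gamma(q,q)-\frac{2\Gamma(p,z)\Gamma(q,z)}{\Gamma(z,z)}\le2h\quad\text{for all }p,q\text{ on the path}, \tag{6}$$
*and*
$$h=\frac{\Gamma(p_0,p_0)}{1+4t_{12}/Z}. \tag{7}$$

*Proof.* Cut the circle at a point $z$ to obtain an interval $[0,\Lambda]$. Let $f_0,f_1$ be the harmonic functions with boundary values $(1,0)$ and $(0,1)$, respectively, and value zero at the ground. They are nonnegative and piecewise linear. They are also convex, because a conductance $x$ to the ground at $p$ increases the slope of $f_i$ by $xf_i(p)$.

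Their Wronskian $W=f_0f_1'-f_0'f_1$ is a positive constant, equal to both $f_1'(0)$ and $-f_0'(\Lambda)$. Consequently $f_1'\ge W$ and $f_0'\le-W$.

Put $\mu=f_0+f_1$ and $\tau=\Gamma(z,z)$. Conditioning the free field on its value at $z$ gives
$$\Gamma(p,z)=\tau\mu(p),\qquad \Gamma(p,p)=\tau\mu(p)^2+f_0(p)f_1(p)/W. \tag{8}$$
The current leaving $z$ at unit potential is $1/\tau\ge\mu'(\Lambda)-\mu'(0)$. Since $\mu$ is convex with equal endpoint values, it follows that $|\mu'|\le1/\tau$.

As $z$ travels around the circle from one side of $p_0$ to the other, $f_0(p_0)-f_1(p_0)$ varies continuously between $1$ and $-1$. Choose $z$ with $f_0(p_0)=f_1(p_0)=:\alpha$. Then $h=\alpha^2/W$.

Let $\nu(p)=\max\{2\alpha-\mu(p),0\}$. We claim that every point $p$ of the path satisfies
$$\Gamma(p_0,p_0)-\Gamma(p,p)\ge4\tau\alpha\,\nu(p). \tag{9}$$
If $\nu(p)=0$, this follows from the choice of $p_0$. Otherwise, by symmetry, suppose $p<p_0$. Write $\nu=\nu(p)$ and $f_1(p)=\alpha-b$. Then $f_0(p)=\alpha+b-\nu\ge\alpha$, so $\nu\le b\le\alpha$. The slope bounds give $\tau\nu\le p_0-p\le b/W\le\alpha/W$. By (8), the left side of (9) equals
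$$\tau(4\alpha\nu-\nu^2)+\frac{\alpha\nu+b(b-\nu)}W\ \ge\ 4\tau\alpha\nu,$$
which proves the claim.

Next,
$$\mu(p)\mu(q)\ge(2\alpha-\nu(p))(2\alpha-\nu(q))\ge4\alpha^2-2\alpha(\nu(p)+\nu(q)).$$
Together with (8) and (9), this bounds the left side of (6) by $2\Gamma(p_0,p_0)-8\tau\alpha^2=2h$.

Finally, make $z$ and $p_0$ vertices. Let $D$ be the determinant of the Laplacian grounded at both $u_3$ and $z$, and let $\Pi$ be the product of the conductances around the circle. This Laplacian is tridiagonal, and Cramer's rule gives $W=\Pi/D$ and $\tau=D/T$. Hence $\tau W=\Pi/T=t_{12}/Z$. By (8), $\Gamma(p_0,p_0)=h(1+4\tau W)$, which completes the proof of Lemma 13. ∎

**Lemma 14.** *Let $P$ consist of a resistor path from $u_1$ to $u_2$, spokes and chords. For every $\eta>0$, some ladder $P'$ has $\Phi(P')\ge\Phi(P)-\eta$.*

*Proof.* Let $\ell$ be the length of the path, and let $X$ be the total weight of the conductors. Fix a positive integer $k\ge\ell X/\eta$.

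**Choosing the ladder.** For $s\in[0,\ell]$, consider ladders with $k$ resistors of resistance $s/k$ and spokes of weights $x'_0,\dots,x'_k\ge0$ at their vertices $v_0,\dots,v_k$. For fixed $s$, the function $\Phi$ is concave in $x'$. At any maximizer,
$$\Gamma(v_i,v_i)\le\kappa,\quad\text{with equality if }x'_i>0. \tag{10}$$
Since $\Gamma(v_i,v_i)\le1/x'_i$, all maximizers lie in $[0,1/\kappa]^{k+1}$.

Let $\mathcal K$ be the set of pairs $(s,x')$ in which $x'$ is a maximizer for $s$. It is compact and has nonempty convex fibers over $[0,\ell]$, so it is connected. By (7), $h$ is a continuous function on $\mathcal K$. There are therefore three cases.

- If $h=\kappa/2$ somewhere on $\mathcal K$, choose that pair.
- If $h<\kappa/2$ everywhere, choose a pair with $s=\ell$.
- If $h>\kappa/2$ everywhere, choose a pair with $s=0$. Then move $z$ towards $p_0$ until $\Gamma(p_0,p_0)-\Gamma(p_0,z)^2/\Gamma(z,z)=\kappa/2$, and call this value $h$. The path is the single point $p_0$, so (6) still holds.

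We obtain a ladder $P'$ and points $p_0,z$ satisfying (6) and (10). Moreover $h\le\kappa/2$, with equality if $s<\ell$.

**Lengthening the free field.** Let $\theta$ be the free field of $P'$. Open the circle at $p_0$ and insert an arc of length $\ell-s$ into the path. We identify the result with the circle of $P$ and define a Gaussian process $\tilde\theta$ on it as follows.

Keep $\theta_z$. On the inserted arc, use $\mathbb E[\theta_{p_0}\mid\theta_z]$ plus an independent stationary Ornstein–Uhlenbeck process whose covariance at distance $\rho$ is $he^{-\rho/(2h)}$. Sample each of the two old arcs independently from its original conditional law given its endpoint values.

Collapse the inserted arc to $p_0$, and write $\bar p$ for the image of a point $p$. The pair $(\tilde\theta_p,\tilde\theta_z)$ has the law of $(\theta_{\bar p},\theta_z)$. All conditional covariances given $\tilde\theta_z$ are nonnegative, since harmonic extensions have nonnegative coefficients. Hence, for points $p,q$ on the path,
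$$\mathbb E(\tilde\theta_p-\tilde\theta_q)^2\le2h\le\kappa,\qquad \mathbb E\tilde\theta_p^2\le\kappa+\ell/k. \tag{11}$$
The first bound follows from (6). The second follows from (10) and the triangle inequality for effective resistance.

**Comparing determinants.** Subdivide the new circle at the vertices of $P$, the points corresponding to vertices of $P'$, the point $z$, and a fine mesh of the inserted arc including its ends. Give the old circle the induced subdivision. For a Gaussian vector $\xi$ on either subdivision, define
$$J(\xi)=\sum_{pq}\Big(\frac{\mathbb E(\xi_p-\xi_q)^2}{\rho_{pq}}-1+\ln\rho_{pq}\Big)+t_{13}\mathbb E\xi_{u_1}^2+t_{23}\mathbb E\xi_{u_2}^2-\ln\det\operatorname{Cov}(\xi).$$
The sum runs over the edges of the circle, and $\rho_{pq}$ is their resistance.

A circle has equally many vertices and edges, and $T\prod\rho_{pq}=Z/t_{12}$. Thus (3) and (11) give
$$\ln(Z(P)/t_{12})\le J(\tilde\theta)+(\kappa+\ell/k)X.$$
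The equality case of (3), together with (10), gives
$$\ln(Z(P')/t_{12})=J(\theta)+\kappa|x'|.$$

The old edges and the load contribute equally to $J(\theta)$ and $J(\tilde\theta)$. Factor each covariance determinant into conditional variances, in the order in which we sampled. An inserted edge of resistance $\rho$ then contributes
$$\frac{2h(1-e^{-\rho/(2h)})}{\rho}-1-\ln\frac{h(1-e^{-\rho/h})}{\rho}=\frac{\rho}{4h}+O(\rho^2)$$
to $J(\tilde\theta)-J(\theta)$.

If an arc was inserted, then $1/(4h)=1/(2\kappa)<\kappa$. A sufficiently fine mesh therefore gives $J(\tilde\theta)\le J(\theta)+\kappa(\ell-s)$. Combining these relations yields $\Phi(P)\le\Phi(P')+\ell X/k$, which completes the proof of Lemma 14. ∎

*Proof of Proposition 10.* Apply Lemma 11. If the forest has three components, only the terminals remain. If it has one component, apply Lemma 12. If it has two, apply Lemma 14.

In each case the resulting graph can be drawn in a disc with the terminals on the boundary. Make its zero weights slightly positive, and add small conductors between terminals if needed for connectedness. Continuity of $\Phi$ finishes the proof. ∎

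## 5 Proof of Lemma 2

### 5.1 Sums Along a Triangle

We first show that one side of a sum acts on the other side as a load.

**Lemma 15.** *Let $M=M_1\triangle M_2$, where $M_2$ is regular and each element of the shared triangle $\Delta$ has a parallel element in $M_2\setminus\Delta$. Fix positive values $c_e$ on $M_2\setminus\Delta$. There are $K>0$ and positive values $t$ on $\Delta$, independent of $M_1$, such that*
$$T_M(c)=K\,T_{M_1}(c,t).$$

*Proof.* Write $\Delta=\{1,2,3\}$. Call $S\subseteq E(M_i)\setminus\Delta$ *admissible* if it is independent and $S\cup\Delta$ spans $V_i$. Its *type* is $\operatorname{span}S\cap\operatorname{span}\Delta$. There are five types: the zero space, the three lines, and the whole plane. We label them $0,1,2,3,\Delta$.

The bases of $M$ are exactly the unions of two admissible sets, one from each side, whose types are complementary subspaces. Let $a_\pi$ and $b_\pi$ be the sums of $\prod_{e\in S}c_e$ over admissible sets of type $\pi$ on the two sides. Then
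$$T_M=a_\Delta b_0+\sum_{i\ne j}a_ib_j+a_0b_\Delta,\qquad T_{M_1}(c,t)=a_\Delta+\sum_{i\ne j}a_it_j+a_0e_2(t),$$
where $i,j\in\{1,2,3\}$. The analogous formula holds for $T_{M_2}$.

Set $K=b_0$ and $t_i=b_i/b_0$. These are positive because of the parallel elements. It remains to show that $b_\Delta=Ke_2(t)$.

Choose a totally unimodular representation of $M_2$, of full row rank, in which the vectors of $\Delta$ satisfy $v_1+v_2+v_3=0$ and $v_1,v_2$ are the first two unit vectors. By Cauchy–Binet,
$$T_{M_2}(c,s)=\det\Big(Q+\sum_i s_iv_iv_i^\top\Big)$$
for a positive definite $Q$. The Schur complement of $Q$ onto the first two coordinates can be written as $\sum_it'_iv_iv_i^\top$. Thus $T_{M_2}(c,s)=K'e_2(s+t')$ for some $K'$.

The quadratic coefficients give $K'=K$, and the linear coefficients give $t'=t$. Comparing constant terms completes the proof of Lemma 15. ∎

### 5.2 The Induction

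Fix $\kappa>1/\sqrt2$, and define
$$\beta(t)=\max_{\rho\ge0}\big(\ln(1+t\rho)-\kappa\rho\big).$$
By (4), $\ln(1+t\rho)\le\sqrt{t\rho}\le\kappa(t+\rho)$. Hence $0\le\beta(t)\le\kappa t$.

**Proposition 16.** *For every regular matroid $M$, basis $B$, element $e_0$ and nonnegative weights $w$,*
$$\ln Z_{M,B}(w)\le\kappa\sum_{e\ne e_0}w_e+\beta(w_{e_0}). \tag{12}$$

*Proof.* By continuity, we may assume that the weights are positive.

**Step 1: Graphic and cographic matroids.** By duality, let $M=M(G)$ with $G$ connected. View $G-e_0$ as a piece whose terminals are the ends of $e_0$ and whose resistors are $B\setminus\{e_0\}$.

If $e_0$ is a loop, Lemma 11 reduces the piece to a single vertex, which proves (12). Otherwise, treat $e_0$ as the load.

If $e_0\in B$, Lemma 11 reduces the piece to parallel conductors of total weight $\rho$. If $e_0\notin B$, Lemma 12 reduces it to a tree, and we let $\rho$ be the distance between the terminals. In both cases the reduced graph has $Z_{M,B}=1+w_{e_0}\rho$, and the reduced piece has weight at least $\rho$. This proves (12).

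**Step 2: The matroid $R_{10}$.** By duality, assume $e_0\notin B$. Then $e_0$ is a row of a totally unimodular $5\times5$ matrix. Let $X$ be the weight of the other four rows, let $Y$ be the weight of the columns, and put $v=XY$ and $\omega=\sqrt{2v}$.

Write $Z_{M,B}=Z_0+w_{e_0}Z_1$. Bound each squared minor in (1) by one, and use Maclaurin's inequality $e_k(a_1,\dots,a_N)\le\binom Nk(|a|/N)^k$.

We need one improvement, for the $2\times2$ minors containing $e_0$. The nonzero columns of a two-row totally unimodular matrix lie on at most three lines, so these minors contribute at most $XY^2/3$ to $Z_1$. Comparing Taylor coefficients now gives
$$Z_0\le1+v+\frac{3v^2}{20}+\frac{v^3}{200}+\frac{v^4}{32000}\le\cosh\omega,$$
$$\frac{Z_1}Y\le1+\frac v3+\frac{3v^2}{100}+\frac{v^3}{2000}+\frac{v^4}{800000}\le\frac{\sinh\omega}\omega.$$
Hence $Z_{M,B}\le(1+w_{e_0}\rho)\cosh\omega$, where $\rho=Y\tanh(\omega)/\omega$. By Cauchy–Schwarz,
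$$\ln\cosh\omega=\int_0^\omega\tanh u\,du\le\sqrt{\omega(\omega-\tanh\omega)}=\sqrt{2X(Y-\rho)}\le\kappa(X+Y-\rho).$$
This proves (12).

**Step 3: Normal tree-sums.** We induct on the number of nodes, with Step 1 as the base case. Choose a leaf $M_1$ that does not contain $e_0$. Write $M=M_1\triangle M_2$ and $B=S_1\cup S_2$, and obtain $K,t$ from Lemma 15. Define a piece $P$, with the given weights $w$, as follows.

- If $M_1=M(G)$, let $P=G\setminus\Delta$. Its terminals are the vertices of $\Delta$, its resistors are $S_1$, and its load is the triangle with conductances $t_i$.
- If $M_1=M^*(G)$ and $\Delta$ consists of the edges at a vertex $o$, let $P=G-o$. Its terminals are the neighbors of $o$, which are distinct because (N1) excludes a cocircuit inside $\Delta$. Its resistors are the edges outside $S_1$, and its load is the star with conductances $1/t_i$.

Admissibility of $S_1$ says exactly that $P$ is a piece. Lemma 15, together with $T_{M^*(G)}(c)=T_{M(G)}(1/c)\prod_ec_e$ in the second case, gives
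$$\ln Z_{M,B}(w)-\kappa\sum_{e\in E(M_1)\setminus\Delta}w_e=\Phi(P)+C,$$
where neither $C$ nor the load depends on $P$.

The type of $P$ determines which subsets of $\Delta$ complete $S_1$ to a basis of $M_1$, so it determines the type of $S_1$. Replace $P$ by the flat piece from Proposition 10. We obtain a new leaf $M_1'$ and a basis $S_1'\cup S_2$ of $M_1'\triangle M_2$. The left side of (12) minus its right side decreases by at most $\eta$.

By planar duality, $M_1'$ has two descriptions. It is graphic with $\Delta$ a three-cycle, and it is cographic with $\Delta$ the edges at a vertex of degree three. We can therefore merge it with its neighboring node.

- If the neighbor is graphic, identify the two three-cycles and delete their edges. The resulting graph represents the sum.
- If the neighbor is cographic, delete the two degree-three vertices and identify their neighbors in corresponding pairs. The cuts of the resulting graph are exactly the symmetric differences of cuts that agree on $\Delta$, so the sum is cographic. Other shared triangles are disjoint from $\Delta$, so their degree-three vertices are unaffected.

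The result is a normal tree-sum with one fewer node. Apply the induction hypothesis and let $\eta\to0$.

**Step 4: All regular matroids.** We induct on the number of elements. Inequality (12) passes to spanning restrictions by setting weights to zero. By Theorem 7, Lemma 8 and the preceding steps, only 1-sums and 2-sums remain.

For a 1-sum, $Z$ is multiplicative, and we use $\beta(t)\le\kappa t$ in the part that does not contain $e_0$.

For a 2-sum of $M_1,M_2$ along an element $f$, assume $e_0\in E(M_1)$. The bases of $M$ are the sets $(B_1\cup B_2)\setminus\{f\}$, where $B_i$ is a basis of $M_i$ and exactly one of them contains $f$. Decompose $B$ in this way, and write $Z_{M_i,B_i}=a_i+w_fb_i$, where $a_i\ge1$. Then $Z_{M,B}=a_1a_2+b_1b_2$.

Let $W_i$ be the weight of $E(M_i)\setminus\{f,e_0\}$. Put $t=b_1/a_1$, and let $\rho$ attain $\beta(t)$. Apply the induction hypothesis first to $M_2$, with distinguished element $f$ of weight $t$. Then apply it to $M_1$, with $w_f=\rho$. This gives
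$$\begin{aligned}\ln Z_{M,B}&\le\ln a_1+\kappa W_2+\ln(1+t\rho)-\kappa\rho\\&=\ln(a_1+\rho b_1)-\kappa\rho+\kappa W_2\\&\le\kappa(W_1+W_2)+\beta(w_{e_0}).\end{aligned}$$
This completes the proof of Proposition 16. ∎

### 5.3 The Three Classes

*Proof of Lemma 2.* Since $Z_A(\lambda x,y/\lambda)=Z_A(x,y)$, it suffices to show that $\ln Z_A(x,y)\le\frac c2(|x|+|y|)$.

If $A$ is totally unimodular, use Proposition 16 and $\beta(t)\le\kappa t$, and let $\kappa\downarrow1/\sqrt2$.

If $A$ has bounded minors, then (1) gives $Z_A(x,y)\le\sum_ke_k(x)e_k(y)\le e^{|x|+|y|}$.

If $A$ is laminar, arrange its sets in their containment tree below a new root, placing equal sets in a chain. Make the edge above set $i$ a resistor of weight $x_i$. For each nonzero column $j$, join the lowest set containing $j$ to the root by a conductor of weight $y_j$. In terms of the potential differences across the resistors, the grounded Laplacian is $D_x^{-1}+AD_yA^\top$. Hence $Z_A=T\prod_ix_i$.

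Now eliminate a leaf with resistance $a$ and total conductance $d$ to the root. This divides $Z_A$ by $1+ad$ and creates a conductor of weight $d/(1+ad)$ from its parent to the root. By (4), the total weight drops by at least
$$a+\frac{ad^2}{1+ad}\ge\frac{2ad}{\sqrt{1+ad}}\ge2\ln(1+ad).$$
Eliminating every vertex except the root completes the proof of Lemma 2. ∎

## 6 Proof of the Bounds on the Three Classes of Workloads

### 6.1 Proof of the Upper Bounds

The upper bounds in Theorems 1, 3 and 4 follow from Lemmas 2 and 9. For Theorem 4, first divide a nonzero $A$ by $\operatorname{detlb}(A)$.

*Proof of Corollary 6.* Let $p,q$ be the two distributions. By (1), the probability of nonsingularity is $k!^2$ times the coefficient of $s^{2k}$ in $Z_A(sp,sq)$. Lemma 2 bounds it by $k!^2e^{\sqrt2s}s^{-2k}$ for every $s>0$. Take $s=\sqrt2k$ and use $k!\le e\sqrt k(k/e)^k$. ∎

### 6.2 Proof of the Lower Bounds

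In each case we use the inequality in (2).

**Counting.** The singular values of $M_{\mathsf{count}}$ are $\frac12\csc\frac{(2i-1)\pi}{4r+2}$. As in [HUU23],
$$\bar\gamma_F(M_{\mathsf{count}})\ge\frac2\pi\sum_{i=1}^r\frac1{2i-1}\ge\frac{\ln(2r)}\pi.$$
This completes the proof of Theorem 3.

**Intervals.** The interval matrix $A$ has $r(r+1)/2$ rows and is totally unimodular, since the ones in each row are consecutive. For $i\le j$, we have $(A^\top A)_{ij}=i(r+1-j)$. Thus $A^\top A$ is $r+1$ times the inverse of the tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. The singular values of $A$ are therefore
$$\frac{\sqrt{r+1}}{2\sin\frac{k\pi}{2(r+1)}}\ge\frac{(r+1)^{3/2}}{k\pi},\qquad k=1,\dots,r.$$
It follows that $\bar\gamma_F(A)\ge\frac{\sqrt2}\pi\sum_{k\le r}1/k$, which completes the proof of Theorem 1.

**Bounded minors.** We use Gaussian matrices because their large minors rarely exceed their typical size. A related use of random matrices appears in [PS91].

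Let $p=\lceil\ln^2r\rceil$, $N=pr$ and $j_0=9p^4$. Put $\sigma_j=2/(\pi(j_0+j))$ for $1\le j\le r$, and set
$$A=UD_\sigma V^\top,$$
where $U,V\in\mathbb R^{N\times r}$ have independent standard Gaussian entries.

For a $k\times k$ standard Gaussian matrix $W$, the variable $\det(W)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$. Since $\mathbb E(\chi_i^2)^p\le(i+2p)^p$,
$$\|\det(W)^2\|_{L^p}\le k!\binom{k+2p}k.$$
Let $|S|=|T|=k\le r$. By rotational invariance, $\det(A_{S,T})^2$ has the law of $\det(W)^2\det(V_TD_\sigma^2V_T^\top)$, with $W$ independent of $V$. Expand the second determinant by Cauchy–Binet and apply Minkowski's inequality. This gives
$$\|\det(A_{S,T})^2\|_{L^p}\le m_k:=k!^2\,e_k(\sigma_1^2,\dots,\sigma_r^2)\binom{k+2p}k^2.$$

For $k\le p^2$, use $\sum_j\sigma_j^2\le1/j_0$ and $\binom{k+2p}k\le(3p)^k$. We get $m_k\le(9p^2k/j_0)^k\le1$.

For $k>p^2$, the product formula for $\sinh$ gives $e_k(1,1/4,1/9,\dots)=\pi^{2k}/(2k+1)!$. Hence
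$$e_k(\sigma_1^2,\dots,\sigma_r^2)\le\frac{4^k}{(2k+1)!}\le\frac1{k!^2}.$$
It follows that $m_k\le(k+1)^{4p}\le e^{2\eta k}$, where $\eta=2\ln(p^2+1)/p$.

By Markov's inequality, a given squared minor of order $k$ exceeds $m_kN^{4k/p}$ with probability at most $N^{-4k}$. There are at most $N^{2k}$ such minors. So, with probability $1-o(1)$,
$$\operatorname{detlb}(A)\le e^\eta N^{2/p}=1+O(1/\ln r).$$

The least singular values of $U$ and $V$ are both at least $\sqrt N-2\sqrt r$ with probability at least $1-2e^{-r/2}$ [DS01]. On this event,
$$\bar\gamma_F(A)\ge\frac{\|A\|_1}N\ge\Big(1-\frac2{\sqrt p}\Big)^2\sum_j\sigma_j=\frac2\pi\ln r-O(\ln\ln r).$$
Dividing $A$ by $\operatorname{detlb}(A)$ completes the proof of Theorem 4. ∎

## Appendix A: Proof of Lemma 8

We may add unshared parallel elements to any node. This extends the matroid of Theorem 7 without changing its rank, because the triangles in Seymour's 3-sums contain no cocircuit.

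A cographic node is obtained by adding loops and parallel elements to $M^*(G_0)$ for a 3-edge-connected graph $G_0$. Each shared triangle is parallel to a three-edge cut of $G_0$. These cuts do not cross, since they are minimum cuts of odd size.

Suppose one of them has sides $S,\bar S$, each with at least two vertices. Replace the node by two adjacent nodes built on $M^*(G_0/S)$ and $M^*(G_0/\bar S)$, sharing a new copy of that cut. The cut space of $G_0$ is the sum of the cut spaces of the two contractions, so the represented vectors are unchanged.

Assign each old element to a side that contains its corresponding edge, and assign loops arbitrarily. Because the cuts do not cross, each old shared triangle can be kept on one side. Both contractions are 3-edge-connected and have fewer vertices. The process therefore ends with every shared triangle parallel to the cut around a single vertex.

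If several shared triangles of a node are parallel to the same cut, move them to a new graphic node consisting of a triangle with multiple edges. Attach this node to the old one through one new copy of the cut.

Now add the parallel elements required by (N1). Realize the parallel classes of each cographic node by subdividing the edges of $G_0$, placing each shared element next to the vertex that defines its triangle. Blocks that represent matroid loops, or that come from loops of $G_0$, can be attached at a subdivision vertex. This gives (N2) and completes the proof of Lemma 8. ∎
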